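\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newcommand{\tC}{\mathcal C}
\newcommand{\tD}{\mathcal D}
\newcommand{\tE}{\mathcal E}
\newcommand{\tF}{\mathcal F}
\newcommand{\tG}{\mathcal G}
\newcommand{\tX}{\mathcal X}
\newcommand{\tY}{\mathcal Y}
\newcommand{\tZ}{\mathcal Z}
\newcommand{\oP}{\mathscr P}
\newcommand{\cM}{\mathscr M}
\newcommand{\Ex}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Personalized Coupled Tensor Decomposition in Noise: Sample Complexity and the Equations of Low-Rank Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Personalized coupled tensor decomposition writes each dataset as a measurement of a common tensor plus a distinct tensor of rank $L$. Its uniqueness theory concerns exact data and leaves two questions open: 1) whether more datasets overcome noise, given that each brings new unknowns; and 2) how to select the ranks. We show that least squares is inconsistent, but that the common tensor and the ranks can be recovered at any known noise level $\sigma$ whenever $L$ is below the generic rank. The cost is governed by the least degree $d$ of a polynomial vanishing on all tensors of rank $L$. For a typical unknown distribution of the distinct tensors, detecting a common component of size $\eps$ takes $\Theta(\sigma^{2d}/\eps^2)$ datasets as $\sigma$ grows. We then prove that $d\ge L^2/(48n)$ for $n\times n\times n$ tensors, where the classical bound is $d\ge L+1$. The new bound has the right order, $n^3$, when $L$ is a fixed fraction of the generic rank. Finally, for fixed $L$ and growing $n$, the required number of datasets jumps by a factor of order $n^L$ as $\sigma$ crosses $n^{-1/2}$.
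\end{abstract}

\section{Introduction}

Coupled tensor decompositions (CTDs) combine datasets that have factors in common \cite{sorensen,kanatsoulis}. Real datasets also contain structure of their own, such as the clouds in one satellite image or the brain activity specific to one task. Borsoi, Usevich, Brie and Adali \cite{borsoi} modeled this by a \emph{personalized} CTD, in which each dataset is a multilinear measurement of a common tensor plus a distinct low-rank tensor. They proved uniqueness for noiseless data, assuming in particular that one dataset satisfies Kruskal's condition. For noisy data they proposed least squares, suggested that coupling more datasets can improve accuracy, and left rank selection open.

\textbf{Common components in noise:}
Each new dataset adds a new unknown tensor, so this is an incidental parameter problem \cite{neyman}. Averaging does not solve it: distinct tensors are characterized by their rank and need not have mean zero. For matrices sharing a column space, Yang and Ma \cite{yangma} showed that spectral estimators can have an error that does not decrease with the number of datasets. Later work examined when this bias appears and how to correct it \cite{lilyu,song}. These methods rely on matrix rank deficiency. An $n\times n\times n$ tensor of rank between $n$ and $n^2/3$ generically has none in any unfolding.

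\textbf{Equations of low-rank tensors:}
Such tensors still satisfy polynomial equations. Let $d$ be the least degree of an equation for rank $L$. The standard lower bound is $d\ge L+1$ \cite{landsberg}, which minors attain for $L<n$. Other values are known in special cases \cite{strassen,hauenstein}, and dimension counting gives an upper bound polynomial in $n$ \cite{kumar}. We know of no earlier lower bound that grows faster than $L$.

\textbf{Contribution:}
We show that these equations determine how much data fusion requires, and we bound their degree. The main results are:

1) For every rank below the generic rank, the number of datasets needed to detect a weak common component is $\Theta(\sigma^{2m}/\eps^2)$. The integer $m$ is characterized exactly. It lies between $d$ and $2d-1$ and typically equals $d$ (Theorem~\ref{thm:exponent}).

2) For $N_1\times N_2\times N_3$ tensors, $d\ge L^2/(16(N_1+N_2+N_3))$ (Theorem~\ref{thm:degree}). For cubic tensors whose rank is a fixed fraction of the generic rank, the exponent $m$ is therefore proportional to the number of entries.

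3) For fixed $L$ we determine the dependence on the dimension. Distinct components cost a constant factor below a critical noise level, and a factor $(n^3\sigma^4)^L$ above it (Theorem~\ref{thm:jump}).

4) Least squares is inconsistent (Theorem~\ref{thm:ls}). A corrected criterion recovers the common tensor and the ranks under heterogeneous measurements, even if no dataset has a unique decomposition (Theorem~\ref{thm:estimate} and Corollary~\ref{cor:order}).

Two statistical devices are borrowed. Correcting polynomials for Gaussian noise is the basis of adjusted least squares \cite{usevich,gonzalez}. Lower bounds by moment matching are familiar from mixture estimation \cite{wuyang} and from orbit recovery \cite{bandeira}, where the degree of invariant polynomials plays a role analogous to that of $d$.

Section~\ref{sec:background} collects background and Section~\ref{sec:model} states the problem. Section~\ref{sec:number} determines the number of datasets, and Section~\ref{sec:compute} treats estimation.

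\section{Background}\label{sec:background}

\subsection{Definitions and notation}

Let $V=\mathbb R^{N_1\times N_2\times N_3}$, with the Frobenius norm, and let $S=N_1+N_2+N_3$. We write $\circ$ for the outer product, $\partial_{\tE}$ for the derivative in direction $\tE$, $\delta_{\tX}$ for a point mass and $*$ for convolution. The tensor $\tZ$ has independent standard Gaussian entries. The symbols $\lesssim$ and $\asymp$ hide positive constants that never depend on $\sigma$, $\eps$ or the number of datasets $K$.

\subsection{Equations of low-rank tensors}

Let $\Sigma_L\subset V$ be the set of sums of at most $L$ rank-one tensors, and let $I_L$ be the ideal of polynomials vanishing on it. This ideal is homogeneous because $\Sigma_L$ is a cone.

\begin{definition}
The rank $L$ is \emph{subgeneric} if $I_L\ne\{0\}$. In that case $d=d(L)$ is the least degree of a nonzero element of $I_L$.
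\end{definition}

Equivalently, $L$ is below the generic complex rank. This holds whenever $L(S-2)<N_1N_2N_3$. If $\tX$ has rank one, then $\Sigma_{L-1}+t\tX\subset\Sigma_L$ for all $t$, so
\begin{equation}\label{eq:prolong}
f\in I_L\quad\Longrightarrow\quad \partial_{\tX}^{\,r}f\in I_{L-1}\quad(r\ge0).
\end{equation}
Hence $d(L)>d(L-1)$ and $d(L)\ge L+1$. Equality holds if some unfolding has more than $L$ rows and more than $L$ columns.

Let $f_1,\dots,f_s$ be a basis of a nonzero space of degree-$d$ equations that is stable under changes of basis in the three modes, for instance the space of all of them. Then
\begin{equation}\label{eq:inj}
\tE\mapsto(\partial_{\tE}f_1,\dots,\partial_{\tE}f_s)\quad\text{is injective}.
\end{equation}
Indeed, the kernel is a proper invariant subspace of the irreducible representation $V$.

We use the following standard property of Jucys--Murphy elements.

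\begin{theorem}[see \cite{okounkov}]\label{thm:jm}
Let the symmetric group $\mathfrak S_{p+1}$ act orthogonally on a Euclidean space. Let $\mathfrak S_p$ be the stabilizer of one letter, and let $J$ be the sum of the $p$ transpositions that move this letter. On the $\mathfrak S_p$-isotypic component of a Young diagram, each eigenvalue of $J$ is the column index minus the row index of a box that can be added to the diagram. In particular, $\langle\tG,J\tG\rangle\ge-h\|\tG\|^2$ if $\tG$ involves only diagrams with at most $h$ rows.
\end{theorem}

\subsection{Gaussian noise}

For a polynomial $f$ of degree $r$, put $\widetilde f=\sum_j(-\sigma^2/2)^j\Delta^jf/j!$, where $\Delta$ is the Laplacian. This inverts Gaussian smoothing. For $\tX$ in a bounded set,
\begin{equation}\label{eq:wick}
\Ex\widetilde f(\tX+\sigma\tZ)=f(\tX),\quad
\Ex\widetilde f(\tX+\sigma\tZ)^2\lesssim(1+\sigma)^{2r}.
\end{equation}

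Let $\gamma$ be the law of $\sigma\tZ$. For a compactly supported signed measure $\rho$, let $\Lambda_\rho$ be the density of $\rho*\gamma$ with respect to $\gamma$:
\[
\Lambda_\rho(\tY)=\int e^{(2\langle\tY,\tX\rangle-\|\tX\|^2)/(2\sigma^2)}\dd\rho(\tX).
\]
Integrating its square and expanding $e^{\langle\tX,\tX'\rangle/\sigma^2}$ gives
\begin{equation}\label{eq:fock}
\|\rho\|_\sigma^2:=\Ex_\gamma\Lambda_\rho^2=\sum_{j\ge0}\frac{\|\int\tX^{\otimes j}\dd\rho\|^2}{j!\,\sigma^{2j}}.
\end{equation}
The $j$-th term is the squared norm of the Hermite component of degree $j$. Gaussian hypercontractivity \cite[Ch.~5]{janson} therefore reads
\begin{equation}\label{eq:hyper}
\|\Lambda_\rho\|_{L^p(\gamma)}\le\|\rho\|_{\sigma/\sqrt{p-1}}\qquad(p\ge2).
\end{equation}

\section{Personalized CTD in noise}\label{sec:model}

We observe the model of \cite{borsoi} with Gaussian noise:
\begin{equation}\label{eq:model}
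\tY_k=\oP_k(\tC)+\tD_k+\sigma\tZ_k,\qquad k=1,\dots,K.
\end{equation}
Here $\tC$ is the common tensor, $\oP_k$ is a known linear operator, such as a multilinear measurement, and $\tD_k\in\Sigma_L$ is distinct. The noise level $\sigma>0$ is known, and all $\tD_k$ and $\tZ_k$ are independent. As in the generic analysis of \cite{borsoi}, the distinct factors have a density.

\begin{definition}
A law $\mu$ on $\Sigma_L$ is \emph{regular} if it is the law of $\sum_{l=1}^L a_l\circ b_l\circ c_l$ for factors with a compactly supported joint density. For $0<\eta<1$, let $\cM_\eta(\mu)$ be the class of probability laws $(1+h)\mu$ with $|h|\le\eta$.
\end{definition}

A real analytic function that vanishes almost everywhere for a regular law vanishes on $\Sigma_L$. In particular, $\|\cdot\|_{L^2(\mu)}$ is a norm on the polynomials of degree less than $d$.

The elementary step in selecting the common rank is to decide whether one more component is common. We measure its difficulty with identity operators and with the rest of $\tC$ known, hence subtracted.

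\begin{definition}
Let $\tE$ be a rank-one tensor of norm one. Suppose that $\tY_k=\theta\tE+\tD_k+\sigma\tZ_k$, where the $\tD_k$ have an unknown law $\nu\in\cM_\eta(\mu)$. Then $K^\star$ is the least $K$ for which some possibly randomized test of $\theta=0$ against $\theta=\eps$ has both error probabilities at most $1/4$ for every such $\nu$.
\end{definition}

Without distinct components, $K^\star\asymp\sigma^2/\eps^2$ for $\eps\le\sigma$. We use two elementary bounds. If a statistic of one dataset has mean zero when $\theta=0$, mean at least $a$ when $\theta=\eps$, and second moment at most $b$, then Chebyshev's inequality gives
\begin{equation}\label{eq:up}
K^\star\le\lceil16b/a^2\rceil.
\end{equation}
If $P_0$ and $P_1$ are admissible laws of one dataset under the two hypotheses, a valid test forces $(1+\chi^2(P_1\|P_0))^K\ge2$. Thus
\begin{equation}\label{eq:low}
K^\star\ge\log2/\chi^2(P_1\|P_0).
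\end{equation}

\section{Number of datasets required}\label{sec:number}

\subsection{The exact exponent}

\begin{theorem}\label{thm:exponent}
Let $L\ge1$ be subgeneric and let $\mu$ be regular. Let $m$ be the least degree of an $f\in I_L$ with $\int\partial_{\tE}f\dd\mu\ne0$. Then $d\le m\le2d-1$. For every sufficiently small $\eta$ there is $c>0$ such that
\begin{equation}\label{eq:main}
K^\star\asymp\frac{\sigma^{2m}}{\eps^2}\qquad(\sigma\ge1,\ \ 0<\eps\le c\,\sigma^{d-m}),
\end{equation}
with constants depending on $\mu$, $\tE$ and $\eta$. Moreover:
\begin{itemize}
\item[(a)] There is a polynomial $g$, independent of $\mu$, such that $m=d$ whenever $\int g\dd\mu\ne0$. Every class $\cM_\eta(\mu)$ contains laws satisfying this condition.
\item[(b)] If $d=L+1$ and the $L$ rank-one terms are independent with mean zero under $\mu$, then $m=2L+1$ and \eqref{eq:main} holds for all $\eps\le c$.
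\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1 (range of $m$).}
By \eqref{eq:inj}, some $f\in I_L$ of degree $d$ has $g=\partial_{\tE}f\ne0$. Since $\deg g<d$, we have $\int g^2\dd\mu>0$. The polynomial $fg\in I_L$ satisfies $\partial_{\tE}(fg)=g^2$ on $\Sigma_L$, so $d\le m\le2d-1$. If $\int g\dd\mu\ne0$, then $m=d$. Otherwise $g$ has nonzero mean under the law $(1+tg)\mu$ for small $t\ne0$. This proves (a).

\textbf{Step 2 (a test).}
Choose $f\in I_L$ of degree $m$ with $\int\partial_{\tE}f\dd\mu=1$. By \eqref{eq:wick}, $\widetilde f(\tY_k)$ has mean $\int f(\tD+\theta\tE)\dd\nu$. This is zero for $\theta=0$. For $\theta=\eps$ it is $\eps(1+O(\eta)+O(\eps))\ge\eps/2$. The second moment is $O(\sigma^{2m})$, so \eqref{eq:up} gives the upper bound for all $\eps\le c$.

\textbf{Step 3 (imitating the common component).}
Among the polynomials of degree less than $m$, choose a complement $U$ to those in $I_L$, with $U$ containing all polynomials of degree less than $d$. Put
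\[
T(p)=\int\big(p(\tD+\eps\tE)-p(\tD)\big)\dd\mu.
\]
The $L^2(\mu)$ inner product is nondegenerate on $U$. Hence some $h\in U$ satisfies $\int ph\dd\mu=T(p)$ for all $p\in U$, and $|h|\lesssim\eps$ on the support of $\mu$. Taking $p=1$ gives $\int h\dd\mu=0$. Thus $\nu_0=(1+h)\mu$ belongs to $\cM_\eta(\mu)$ if $c$ is small.

Let $\rho=\mu*\delta_{\eps\tE}-\nu_0$. It annihilates $U$. For $p\in I_L$ of degree less than $m$, the definition of $m$ gives
\begin{equation}\label{eq:second}
\int p\dd\rho=T(p)=O(\eps^2).
\end{equation}

\textbf{Step 4 (the divergence).}
Take $P_0=\nu_0*\gamma$ and $P_1=\mu*\delta_{\eps\tE}*\gamma$. Translate both so that $\nu_0$ has mean zero; this preserves their divergence and the degrees of polynomials. By Step 3, the $j$-th moment tensor of $\rho$ is zero for $j<d$ and $O(\eps^2)$ for $j<m$. For every $j\ge1$ its norm is at most $\eps B^j$ for some constant $B$, because the supports are bounded and $|h|\lesssim\eps$. Jensen's inequality gives $\Lambda_{\nu_0}\gtrsim1$ for $\sigma\ge1$. By \eqref{eq:fock},
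\[
\chi^2(P_1\|P_0)=\Ex_\gamma\frac{\Lambda_\rho^2}{\Lambda_{\nu_0}}
\lesssim\frac{\eps^4}{\sigma^{2d}}+\frac{\eps^2}{\sigma^{2m}}.
\]
The second term dominates in the range of \eqref{eq:main}, and \eqref{eq:low} gives the lower bound.

\textbf{Step 5 (centered terms).}
Let $\tX_1,\dots,\tX_L$ be the terms in (b), and let $p\in I_L$ have degree at most $2L$. The polynomial $p(t_0\tE+\sum_l t_l\tX_l)$ vanishes when any $t_i$ is zero, so it is divisible by $t_0t_1\cdots t_L$. Each of its monomials therefore contains some $t_l$, $l\ge1$, exactly once. The coefficient of that monomial is linear in $\tX_l$ and has mean zero. Thus $T(p)=0$ for all $\eps$. It follows that $m\ge2L+1=2d-1$. It also follows that \eqref{eq:second} vanishes exactly, which removes the $\eps^4$ term in Step 4.
\end{proof}

\begin{remark}\label{rem:lower}
Steps 3 and 4 work for every $\eta$, and also with $d$ in place of $m$. Hence $K^\star\gtrsim\sigma^{2d}/\eps^2$ for every regular law, $\sigma\ge1$ and $\eps\le c$. If $L$ is not subgeneric, the same argument gives this bound with any integer in place of $d$, with constants depending on that integer.
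\end{remark}

\begin{example}
The $3\times3\times3$ complex tensors of rank four fill out a hypersurface of degree nine \cite{strassen}. With $L=4$, a typical law therefore requires $\Theta(\sigma^{18}/\eps^2)$ datasets. For $10\times5\times7$ tensors with $L=5$, one of the formats simulated in \cite{borsoi}, we have $d=6$. The requirement is $\Theta(\sigma^{12}/\eps^2)$ for a typical law and $\Theta(\sigma^{22}/\eps^2)$ for independent centered terms.
\end{example}

\subsection{The size of the exponent}

It remains to estimate $d$ when no unfolding is rank deficient.

\begin{theorem}\label{thm:degree}
For every format and every subgeneric $L\ge1$,
\begin{equation}\label{eq:deglow}
d(L)\ge\frac{L^2}{16(N_1+N_2+N_3)}.
\end{equation}
For every $\beta<1$ there is a constant $C_\beta$ such that $d(L)\le C_\beta L^{3/2}$ whenever $3L\le\beta\min_jN_j^2$.
\end{theorem}

The classical bound applies \eqref{eq:prolong} with one derivative for each unit of rank. The following lemma shows that many derivatives are available.

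\begin{lemma}\label{lem:direction}
Let $f$ be a nonzero homogeneous polynomial of degree $r\ge1$ on $V$. Let $\ell$ be the largest integer such that $\partial_{\tX}^{\,\ell}f\ne0$ for some rank-one $\tX$. Then
\begin{equation}\label{eq:direction}
r\le\ell+S\ell(\ell+1)+\ell^3.
\end{equation}
\end{lemma}

\begin{proof}
Rank-one tensors span $V$, so $\ell\ge1$. We may assume that $p=r-\ell\ge1$.

\textbf{Step 1 (symmetrizing each mode).}
Write $f(\tX)=\langle\tF,\tX^{\otimes r}\rangle$ with $\tF\in V^{\otimes r}$ symmetric. Each of the $r$ positions carries three indices. For a permutation $\pi$ of the positions and a set of modes $A\subset\{1,2,3\}$, let $\pi_A$ permute only the indices of the modes in $A$. Operators on different modes commute.

Let $\Pi_t$ be the orthogonal projector that symmetrizes the first $t$ positions separately in each mode. Its range is spanned by the spaces $\tX^{\otimes t}\otimes V^{\otimes(r-t)}$ with $\tX$ of rank one. By the definition of $\ell$,
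\[
\tG:=\Pi_\ell\tF\ne0,\qquad\Pi_{\ell+1}\tG=\Pi_{\ell+1}\tF=0.
\]
The tensor $\tG$ is also fixed by permutations of the last $p$ positions applied to all three modes together.

\textbf{Step 2 (an identity).}
Splitting $\mathfrak S_{\ell+1}$ into cosets of $\mathfrak S_\ell$ turns $\Pi_{\ell+1}\tG=0$ into
\begin{equation}\label{eq:coset}
\prod_{j=1}^3\Big(I+\sum_{i=1}^{\ell}(i\ q)_{\{j\}}\Big)\tG=0
\end{equation}
for $q=\ell+1$. By the symmetry of the last $p$ positions, \eqref{eq:coset} holds for every $q>\ell$.

Expand the product and take the inner product with $\tG$. Since $\tG$ is fixed by $(1\ i)_{\{j\}}$ for all $i\le\ell$ and all $j$, each of the $\ell^{|A|}$ terms involving exactly the modes in $A$ equals $\langle\tG,(1\ q)_A\tG\rangle$. Summing over $q$ gives
\begin{equation}\label{eq:identity}
0=p\|\tG\|^2+\sum_{A\ne\emptyset}\ell^{|A|}\langle\tG,J_A\tG\rangle,
\end{equation}
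where $J_A=\sum_{q>\ell}(1\ q)_A$.

\textbf{Step 3 (bounding the seven terms).}
Apply Theorem~\ref{thm:jm} to the action $\pi\mapsto\pi_A$ on the positions $1,\ell+1,\dots,r$, with $\mathfrak S_p$ fixing position 1.

If $A=\{j\}$, only diagrams with at most $N_j$ rows occur, by Schur--Weyl duality. So we may take $h=N_j$.

If $A$ is the complement of $\{j\}$, then $\pi_A\tG=\pi^{-1}_{\{j\}}\tG$ for $\pi\in\mathfrak S_p$. Isotypic projectors give $\pi$ and $\pi^{-1}$ the same coefficient. Hence $\tG$ has the same isotypic components for these two actions, and again $h=N_j$.

If $A=\{1,2,3\}$, then $\tG$ is invariant under $\mathfrak S_p$, and $h=1$.

Now \eqref{eq:identity} gives $0\ge p-S\ell-S\ell^2-\ell^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
\textbf{Step 1 (lower bound).}
Every tensor has rank at most $N_1N_2$, so $L\le S^2$. Thus \eqref{eq:deglow} holds if $d>4S^3$. Suppose that $d\le4S^3$.

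Start with a nonzero $g_0\in I_L$ of degree $r_0=d$. Given a nonzero homogeneous $g_i\in I_{L-i}$ of degree $r_i$, with $i<L$, differentiate it the largest possible number $\ell_i$ of times along a rank-one direction. By \eqref{eq:prolong}, this gives a nonzero $g_{i+1}\in I_{L-i-1}$ of degree $r_{i+1}=r_i-\ell_i$.

We have $r_i\le4S\ell_i^2$. This follows from Lemma~\ref{lem:direction} if $\ell_i\le S$, and from $r_i\le4S^3$ otherwise. Hence
\[
\sqrt{r_i}-\sqrt{r_{i+1}}\ge\frac{\ell_i}{2\sqrt{r_i}}\ge\frac1{4\sqrt S}.
\]
Adding these $L$ inequalities proves \eqref{eq:deglow}.

\textbf{Step 2 (upper bound).}
We use the counting method of \cite{kumar}. Assume $\beta\ge1/2$ without loss of generality, and consider a cubic subtensor of side $w=\lceil\sqrt{3L/\beta}\rceil$. The polynomials of degree less than $t$ in each of its entries form a space of dimension $t^{w^3}$. Substituting a sum of $L$ rank-one tensors maps them linearly to polynomials of degree at most $3tw^3$ in $v=3wL\le\beta w^3$ variables. The target has dimension
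\[
\binom{3tw^3+v}{v}\le\Big(e\Big(1+\frac{3tw^3}{v}\Big)\Big)^{v}\le\big(e(1+6t)\big)^{\beta w^3},
\]
since the middle expression increases with $v$. For some $t$ depending only on $\beta$, this is less than $t^{w^3}$. The map then has a kernel, so $d\le tw^3\le C_\beta L^{3/2}$.
\end{proof}

Combining Theorems~\ref{thm:exponent} and~\ref{thm:degree} gives the following.

\begin{corollary}
Fix $0<\alpha<1/3$. For $n\times n\times n$ tensors with $L=\lfloor\alpha n^2\rfloor\ge1$, the degree $d$ and the exponent $m$ of every regular law are both of order $n^3$, with constants depending only on $\alpha$.
\end{corollary}

\subsection{Dependence on the dimension}

The constants in Theorem~\ref{thm:exponent} depend on the format, so that theorem does not say at which noise level the cost sets in. For fixed rank we can locate this level. Let $\lambda$ be the law of $s\,a\circ b\circ c$, where $s$ is uniform on $[1,2]$ and $a,b,c$ are uniform on the unit sphere of $\mathbb R^n$, all independent.

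\begin{theorem}\label{thm:jump}
Fix $L\ge1$, and take $\mu=\lambda^{*L}$ and $\eta=1/2$. There are $n_0,c_0,c_1>0$ such that, for $n\ge n_0$ and $0<\eps\le c_0\min\{\sigma,n^{-3/2}\}$,
\[
K^\star\asymp\frac{\sigma^2}{\eps^2}\times
\begin{cases}
1,&n\sigma^2\le c_0,\\
(n^3\sigma^4)^L,&n\sigma^2\ge c_1.
\end{cases}
\]
All constants depend only on $L$.
\end{theorem}

The proof is in the Appendix. A change of $\sigma$ by a constant factor thus multiplies $K^\star$ by order $n^L$. The location $\sigma\asymp n^{-1/2}$ is the detection threshold for a single rank-one tensor \cite{richard,perry}. The scale $n^{-3/2}$ is the size of one entry of a distinct tensor, and also the order of the bias of plain averaging over this class.

\section{Computing the decomposition}\label{sec:compute}

\subsection{The least squares solution}

Take identity operators and put $\varphi(\tX)=\operatorname{dist}(\tX,\Sigma_L)^2$. After optimization over the distinct factors, the fully coupled criterion of \cite{borsoi} becomes $K^{-1}\sum_k\varphi(\tY_k-\tC')$, to be minimized over tensors $\tC'$ of rank at most $R$.

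\begin{theorem}\label{thm:ls}
Let $L\ge1$ be subgeneric, let $\mu$ be regular and let $\tC$ have rank $R\ge1$. For all $\sigma$ and $\eta$ there is a law in $\cM_\eta(\mu)$ under which, almost surely, every sequence of least squares solutions with vanishing optimization error eventually stays a fixed distance from $\tC$.
\end{theorem}

\begin{proof}
The function $\Phi(\tX)=\Ex\varphi(\tX+\sigma\tZ)$ is real analytic, and $\Phi(0)=\sigma^2\Ex\varphi(\tZ)$. The heat equation gives $\Delta\Phi(0)=2\Ex\varphi(\tZ)$, which is positive because $L$ is subgeneric. By orthogonal invariance in each mode, $\partial_{\tE}^2\Phi(0)$ is the same for all unit rank-one $\tE$, hence positive. So $g=\partial_{\tE}\Phi$ does not vanish identically on $\mathbb R\tE\subset\Sigma_L$, and $\int g^2\dd\mu>0$. As in Step 1 of Theorem~\ref{thm:exponent}, some $\nu\in\cM_\eta(\mu)$ has $\int g\dd\nu\ne0$.

Choose $\tE$ proportional to a rank-one term of $\tC$. Then $\tC+t\tE$ is feasible, and its expected criterion $\int\Phi(\tD-t\tE)\dd\nu$ is smaller for some $t$ than for $t=0$. Also $|\varphi(\tX)-\varphi(\tX')|\le\|\tX-\tX'\|(\|\tX\|+\|\tX'\|)$. By the law of large numbers, $\tC+t\tE$ eventually improves by a fixed amount on every point of a small ball around $\tC$.
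\end{proof}

\subsection{A corrected criterion}

We now allow the format, the rank $L_k$ and the operator to depend on $k$. Let $F_k=\sum_if_i^2$, with the $f_i$ as in \eqref{eq:inj} for the $k$-th format and rank. Let $\widehat{\tC}$ minimize
\begin{equation}\label{eq:Q}
Q(\tC')=\frac1K\sum_{k=1}^K\widetilde F_k\big(\tY_k-\oP_k(\tC')\big)
\end{equation}
over a compact set $\Theta$ containing $\tC$. This estimator does not use the laws of the distinct tensors.

\begin{theorem}\label{thm:estimate}
Consider model \eqref{eq:model} under the following conditions:
\begin{description}
\item[A1:] The law of $\tD_k$ lies in $\cM_\eta(\mu_k)$, where the $\mu_k$ come from a fixed finite list of regular laws with subgeneric ranks.
\item[A2:] $\|\oP_k\|\le1$ and, for a fixed $\kappa>0$ and all $\tC'\in\Theta$,
\[
\frac1K\sum_k\|\oP_k(\tC-\tC')\|^2\ge\kappa\|\tC-\tC'\|^2.
\]
\end{description}
Let $d$ be the largest of the corresponding degrees. Then
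\[
\Ex\|\widehat{\tC}-\tC\|^2\lesssim(1+\sigma)^{4d-2}/K.
\]
\end{theorem}

\begin{proof}
\textbf{Step 1 (the expected criterion).}
Fix $k$ and a tensor $\tX$ of the $k$-th format. On $\Sigma_{L_k}$, the polynomial $f_i(\cdot+\tX)$ agrees with $f_i(\cdot+\tX)-f_i$. The latter has degree less than $d(L_k)$, and $\partial_{\tX}f_i$ is one of its homogeneous components. Equivalence of norms on these polynomials and \eqref{eq:inj} give $\Ex F_k(\tD_k+\tX)\gtrsim\|\tX\|^2$. By \eqref{eq:wick} and A2,
\[
\Ex Q(\tC)=0,\qquad\Ex Q(\tC')\gtrsim\|\tC'-\tC\|^2.
\]

\textbf{Step 2 (fluctuations).}
View $H=Q-\Ex Q$ as a polynomial in $\tC'-\tC$, and let $\xi$ be the norm of its nonconstant coefficients. Each of them is an average of $K$ independent centered variables. These are bounded linear combinations of derivatives of $\widetilde F_k$, of order at least one, at $\tD_k+\sigma\tZ_k$. Differentiation commutes with the correction, so \eqref{eq:wick} gives $\Ex\xi^2\lesssim(1+\sigma)^{4d-2}/K$. Since $Q(\widehat{\tC})\le Q(\tC)$ and $\Theta$ is bounded,
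\[
\|\widehat{\tC}-\tC\|^2\lesssim H(\tC)-H(\widehat{\tC})\lesssim\xi\,\|\widehat{\tC}-\tC\|.
\]
Divide, square and take expectations.
\end{proof}

Condition A2 only says that $\tC$ could be recovered stably if there were no distinct components.

\begin{remark}
Take identity operators, a ball $\Theta$ and $\sigma\ge1$. An estimator with mean squared error at most $\eps^2/16$ yields a valid test. Hence, in case (b) of Theorem~\ref{thm:exponent}, the minimax mean squared error is of order $\min\{1,\sigma^{4L+2}/K\}$, and $\widehat{\tC}$ attains it. For every subgeneric rank, Remark~\ref{rem:lower} shows that the exponent in Theorem~\ref{thm:estimate} is optimal within a factor of two.
\end{remark}

\subsection{Selecting the ranks}

Suppose that all datasets have the same format and the same unknown distinct rank $L$. Let $Q_l$ be criterion \eqref{eq:Q} for rank $l$. Define $\widehat L$ as the least $l$ with $\min_\Theta Q_l\le K^{-1/4}$. Define $\widehat R$ as the least rank of a tensor within distance $K^{-1/4}$ of the resulting $\widehat{\tC}$.

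\begin{corollary}\label{cor:order}
Assume A1 and A2. Let $\tC$ have rank $R$ and not be a limit of tensors of smaller rank. For every fixed $\sigma$, the probability that $(\widehat R,\widehat L)=(R,L)$ tends to one as $K\to\infty$.
\end{corollary}

\begin{proof}
As in Step 2 above, $\sup_\Theta|Q_l-\Ex Q_l|$ has second moment $O(1/K)$. Since $\Ex Q_L(\tC)=0$, rank $L$ is accepted with probability tending to one. For $l<L$ we have $d(l)<d(L)$, and $f_i(\cdot+\tX)$ has leading component $f_i$ for every $\tX$. Equivalence of norms gives $\Ex Q_l\gtrsim1$ on $\Theta$, so $l$ is rejected with probability tending to one.

By Theorem~\ref{thm:estimate}, $\|\widehat{\tC}-\tC\|\le K^{-1/4}$ with probability tending to one. Then $\widehat R\le R$. Equality holds once $2K^{-1/4}$ is less than the distance from $\tC$ to the tensors of smaller rank.
\end{proof}

\section{Conclusions and perspectives}

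Many noisy datasets determine the common tensor and the ranks of a personalized CTD at every subgeneric distinct rank. The number required grows as a power of the noise level that is set by the equations of low-rank tensors. For cubic tensors this power has order $L$ when $L<n$, and order $n^3$ when $L$ is a fixed fraction of the generic rank.

Several questions remain open. For $n\ll L\ll n^2$, Theorem~\ref{thm:degree} only places $d$ between the orders $L^2/n$ and $L^{3/2}$. The noise level has been assumed known. Finally, our guarantees are statistical: we give no polynomial-time algorithm for minimizing \eqref{eq:Q} or for the low-noise test of Theorem~\ref{thm:jump}.

\appendices
\section{Proof of Theorem~\ref{thm:jump}}

Constants here depend only on $L$. By rotation invariance, take $\tE=e_1\circ e_1\circ e_1$. Put $\tau=n^{-3/2}$.

\subsection{Upper bounds}

\textbf{Step 1 (an unbiased statistic).}
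Unfold a dataset as an $n\times n^2$ matrix $Y=X+\sigma Z$, where $X=D+\theta e_1e_1^\top$. We use the standard Gaussian splitting $Y^\pm=Y\pm\sigma Z'$, with fresh noise $Z'$. Given $D$, these matrices are independent, with mean $X$ and noise variance $2\sigma^2$. For a matrix $W$ computed from $Y^+$, let
\[
\psi=\sum_{I,J}\det W_{I,J}\,\det Y^-_{\{1\}\cup I,\{1\}\cup J},
\]
where $I$ and $J$ range over the $L$-sets of rows and columns not containing 1.

Let $M(W)$ be the vector of the minors $\det W_{I,J}$. Determinants are multilinear and $D$ has rank at most $L$, so $\Ex\psi=\theta\,\Ex\langle M(W),M(D)\rangle$. By Cauchy--Binet, $\|M(D)\|^2$ is $\prod_ls_l^2$ times the Gram determinants of the vectors $a_l$ and of the vectors $b_l\otimes c_l$, with first coordinates removed. Both Gram matrices tend to the identity in probability. As $\nu\ge\mu/2$, we get $\Ex\|M(D)\|^2\ge1/4$ for $n\ge n_0$.

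\textbf{Step 2 (low noise).}
Let $W$ be closest to $Y^+$ among the unfolded sums of $L$ rank-one tensors of norm at most 2. Then $\|W-D\|^2\le2\langle W-D,Y^+-D\rangle$. The supremum of $\langle\tZ,\tX\rangle$ over unit rank-one tensors has mean $O(\sqrt n)$ \cite{richard}. Hence $\Ex\|W-D\|^2\lesssim\eps+\sigma\sqrt n$. The map $M$ is a compression of the $L$-th tensor power, so it is Lipschitz on bounded sets uniformly in $n$. Thus $\Ex\psi\ge\theta/8$ if $c_0$ is small.

Take a singular value decomposition of $W$ with its first row and column removed. Cauchy--Binet gives $\psi=w\det(U_1^\top Y^-U_2)$, where $|w|\lesssim1$, each $U_i$ has $L+1$ orthonormal columns, and $w,U_1,U_2$ depend only on $Y^+$. Since $\det(U_1^\top DU_2)=0$ and $\eps\le\sigma\le1$, we obtain $\Ex\psi^2\lesssim\sigma^2$. Now apply \eqref{eq:up}.

\textbf{Step 3 (high noise).}
Take $W=Y^+$, so that $\Ex\psi\ge\theta/4$. By \eqref{eq:up}, it suffices to show that $\Ex\psi^2\lesssim B:=\sigma^2(n^3\sigma^4)^L$ when $n\sigma^2\ge1$.

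Condition on $D$. Orthogonal changes of rows and columns that fix the first coordinates preserve $\psi$. We may therefore assume that $X$ is supported in the leading $(L+1)\times(L+1)$ block. Group the terms of $\psi$ by the parts of $I$ and $J$ outside this block. Each group has $O(1)$ terms. Different groups are orthogonal in $L^2$, as one sees by changing the sign of an outside row or column of $Y^+$.

There are at most $n^{i+2j}$ groups with $i$ outside rows and $j$ outside columns. If $\sigma\ge1$, each has second moment $O(\sigma^{4L+2})$, which proves the claim.

Let $\sigma\le1$ and $r=\max\{i,j\}$. Every monomial of either determinant contains at least $r$ entries of pure noise, so these groups contribute $O(n^{i+2j}\sigma^{4r})$. For $r<L$ this is $O(B/(n\sigma^2)^3)$. For $r=L$ and $(i,j)\ne(L,L)$ it is $O(B/(n\sigma^2))$. For $i=j=L$, the only signal entry involved is $X_{11}$, and the contribution is $O(n^{3L}\sigma^{4L}(\sigma^2+X_{11}^2))$. Since $\Ex X_{11}^2\lesssim\tau^2\le\sigma^2$, the claim follows.

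\subsection{Lower bounds}

Revealing the distinct tensors shows that $K^\star\gtrsim\sigma^2/\eps^2$. Now assume $n\sigma^2\ge c_1\ge1$ and put $u=\tau/\sigma^2$. Then $u^3\le\tau\le\sigma$, so
\begin{equation}\label{eq:scales}
(\eps/\sigma)^2\le u,\qquad(\eps/\tau)^2\le(\eps/\sigma)^2u^{-4}.
\end{equation}
By \eqref{eq:low}, it suffices to construct admissible laws with $\chi^2\lesssim(\eps/\sigma)^2u^{2L}$.

\textbf{Step 1 (norm estimates).}
Put $\sigma_1^2=\sigma^2/(4L+7)$ and $\sigma_2^2=\sigma_1^2/(L+1)$. For signed measures,
\begin{equation}\label{eq:submult}
\|\rho_0*\dots*\rho_L\|_{\sigma_1}\le\prod_{i=0}^L\|\rho_i\|_{\sigma_2}.
\end{equation}
To see this, split the noise into $L+1$ independent parts. The density on the left is the conditional expectation, given their sum, of the product of the densities on the right. Shorter convolutions can be padded with $\delta_0$.

For a uniform unit vector $a$, we have $\Ex a_1^{2j}\le(2j/n)^j$. Hence $\Ex|a_1|^j\le z_j^{j/2}$ with $z_j=\min\{1,2j/n\}$. For independent $\tX,\tX'\sim\lambda$ it follows that
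\[
\frac{\Ex|\langle\tX,\tX'\rangle|^j}{j!\,\sigma_2^{2j}}
\le\Big(\frac{4e\,z_j^{3/2}}{j\sigma_2^2}\Big)^j\le q^jz_j^{j/2},\qquad q=\frac{8e}{n\sigma_2^2}.
\]
Choose $c_1$ so that $q\le1/2$. For $j\ge r$ we have $z_j^{j/2}\le(2j/n)^{r/2}$, and $q/\sqrt n\asymp u$. So, for any bounded function $g$ and $1\le r\le2L+4$,
\begin{equation}\label{eq:tail}
\sum_{j\ge r}\frac{\|\int\tX^{\otimes j}g\dd\lambda\|^2}{j!\,\sigma_2^{2j}}\lesssim\|g\|_\infty^2\,u^r.
\end{equation}

\textbf{Step 2 (reweighting one term).}
Let $t=2L+3$. We construct functions $h_0,\dots,h_t$, bounded uniformly in $n$, with
\begin{equation}\label{eq:weights}
\int\tX^{\otimes i}h_j\dd\lambda=\mathbf 1_{i=j}\,(\tau\tE)^{\otimes j}\qquad(0\le i,j\le t).
\end{equation}
Choose polynomials $w_j$ with $\Ex[s^iw_j(s)]=\mathbf 1_{i=j}$ for $i\le t$. The density of $y=\sqrt n\,a_1$ is bounded below on $[-1,1]$, uniformly in $n\ge n_0$. There are therefore uniformly bounded functions $g_j$ with $\Ex[y^ig_j(y)]=n^{(i-j)/2}$ for $i\le j$.

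For a polynomial $p$ of degree at most $j$, the conditional mean $\Ex[p(a)\mid a_1]$ is a polynomial of degree at most $j$ in $a_1$, equal to $p(e_1)$ at $a_1=1$. Hence $\Ex[a^{\otimes j}g_j(y)]=n^{-j/2}e_1^{\otimes j}$. Then \eqref{eq:weights} holds for
\[
h_j=\Ex\big[w_j(s)\,g_j(\sqrt n a_1)\,g_j(\sqrt n b_1)\,g_j(\sqrt n c_1)\mid\tX\big],
\]
where $a_1,b_1,c_1$ here denote the first coordinates of the three factors.

\textbf{Step 3 (two admissible laws).}
Define
\[
\omega=\delta_{\eps\tE}-\delta_0,\quad
\omega'=\sum_{j=1}^t(\eps/\tau)^jh_j\lambda,\quad
\delta'=h_0\lambda.
\]
By \eqref{eq:weights}, the moments of $\omega-\omega'$ and $\delta_0-\delta'$ vanish up to order $t$. Also $\lambda$ has mean zero. From \eqref{eq:fock}, \eqref{eq:tail} and \eqref{eq:scales},
\begin{equation}\label{eq:norms}
\begin{aligned}
\|\omega\|_{\sigma_2}&\lesssim\eps/\sigma,&\|\omega-\omega'\|_{\sigma_2}&\lesssim(\eps/\sigma)u^L,\\
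\|\lambda-\delta_0\|_{\sigma_2}&\lesssim u,&\|\delta_0-\delta'\|_{\sigma_2}&\lesssim u^L.
\end{aligned}
\end{equation}
The binomial theorem gives constants $\beta_i$ with
\[
\omega*\mu=\omega*(\lambda-\delta_0)^{*L}+\sum_{i<L}\beta_i\,\omega*\lambda^{*i}.
\]
We imitate the last sum by setting
\[
h\mu=\sum_{i<L}\beta_i\,\omega'*\lambda^{*i}*(\delta')^{*(L-1-i)}.
\]
Each summand has mass zero and is a convolution of $L$ measures dominated by multiples of $\lambda$. Thus $|h|\lesssim\eps/\tau$, and $\nu_0=(1+h)\mu\in\cM_{1/2}(\mu)$ for small $c_0$.

Let $\rho=\mu*\delta_{\eps\tE}-\nu_0=\omega*\mu-h\mu$. Replace $\omega'$ by $\omega$, and each $\delta'$ by $\delta_0$, one factor at a time. Then \eqref{eq:submult} and \eqref{eq:norms} give
\begin{equation}\label{eq:rho}
\|\rho\|_\sigma\le\|\rho\|_{\sigma_1}\lesssim(\eps/\sigma)u^L.
\end{equation}
In the same way, $\|\mu-\delta_0\|_{\sigma_1}\lesssim u$.

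\textbf{Step 4 (the divergence).}
Take $P_0=\nu_0*\gamma$ and $P_1=\mu*\delta_{\eps\tE}*\gamma$. Since $\nu_0\ge\mu/2$,
\[
\chi^2(P_1\|P_0)\le2\,\Ex_\gamma[\Lambda_\rho^2/\Lambda_\mu].
\]
The region $\Lambda_\mu\ge1/2$ contributes $O((\eps/\sigma)^2u^{2L})$ by \eqref{eq:rho}.

By \eqref{eq:hyper} with $p=4L+8$ and Markov's inequality, the region $\Lambda_\mu<1/2$ has probability $O(u^{4L+8})$ under $\gamma$, hence also under $\mu*\gamma$. For $\tY=\tD+\sigma\tZ$ with $\tD\sim\mu$,
\[
\frac{\Lambda_\rho}{\Lambda_\mu}(\tY)=\Ex\big[e^{\eps\langle\tZ,\tE\rangle/\sigma-\eps^2/(2\sigma^2)}-1-h(\tD)\mid\tY\big].
\]
This ratio has fourth moment $O((\eps/\tau)^4)$ by Jensen's inequality. By Cauchy--Schwarz under $\mu*\gamma$, the second region contributes $O(u^{2L+4}(\eps/\tau)^2)$. By \eqref{eq:scales}, this is again $O((\eps/\sigma)^2u^{2L})$. Since $u^{-2}=n^3\sigma^4$, the proof is complete. \hfill$\square$

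\end{document}
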